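\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vertx}{vert}

\title{Polynomial iteration bounds for Benson type algorithms\\ in linear vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal and dual Benson type algorithms of Hamel, L\"ohne and Rudloff are known to be finite. It is shown that their `no break' variants converge linearly and need only polynomially many iterations, that is, vertex enumerations. For $q$ objectives, a relative error $\varepsilon$ is reached after $O(q\log(1/\varepsilon))$ iterations, and this order is sharp. For rational data of encoding length $L$ and an LP solver returning basic solutions, the exact solution is found after $O(qL)$ iterations, although it may be exponentially large. A randomized primal-dual variant is presented which needs $O(qL)$ iterations in expectation and solves at most four linear programs per vertex or facet of the upper image.
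\end{abstract}

\section{Introduction}

Benson's algorithm \cite{Benson} and its dual variant \cite{ELS} solve a linear vector optimization problem by refining a polyhedral outer approximation in the image space $\R^q$. Hamel, L\"ohne and Rudloff \cite{HLR} gave versions for arbitrary solid pointed polyhedral ordering cones in which a vertex of the approximation is treated by a single linear program (LP). Their main results, Theorems 4.5 and 4.9, state that these algorithms are correct and finite. Each algorithm comes in two variants. The `break' variant recomputes the vertices after every cut. The `no break' variant first treats all current vertices, and the LPs involved are independent of each other. By an \emph{iteration} we mean a vertex enumeration together with the LPs that follow it. It was observed in \cite[Example 6.1]{HLR} that `no break' needs fewer iterations.

The known bounds for the exact algorithms are in terms of the output. The finiteness proofs in \cite{HLR} count faces. B\"okler and Mutzel \cite{BM} showed that the dual algorithm can be run in output-polynomial time for fixed $q$; see also \cite{NRTW}. Csirmaz \cite{Csirmaz} obtained variants with at most $N$ oracle calls, where $N$ is the number of vertices plus the number of facets of the upper image; these variants update the approximation after each cut. Already for $q=2$, the number $N$ can be superpolynomial in the input size \cite{Murty}.

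For related approximation methods, the error after $k$ cuts is $O(k^{-2/(q-1)})$, see \cite{AUU,KT}. Parallel and batch-cutting versions are studied in \cite{Alshahrani}, and rounds of cuts at all vertices also occur in \cite{BCM}. For $q=2$, a shrinking-area argument shows that the chord algorithm has logarithmic recursion depth, see \cite{DDY} and compare \cite{Rote}. That argument uses the splitting of a planar problem into independent subproblems. For general $q$ we are not aware of an earlier iteration bound that is polynomial in $q$ and $\log(1/\varepsilon)$, or in the input size.

In this article we prove such bounds for the unmodified `no break' algorithms, under the assumptions of \cite{HLR}. The error in iteration $k$ is at most $6R\exp(-k/(9q))$, where $R$ measures the range of the objectives (Theorem \ref{th_rate}). Only the constant $9$ in the exponent can be improved. For rational data of encoding length $L$ and basic LP solutions, both algorithms stop with an exact solution after $O(qL)$ iterations (Theorem \ref{th_exact}). Here $q$ is part of the input. These results count iterations, and one iteration may contain many LPs. We therefore also give a randomized variant that needs $O(qL)$ iterations in expectation and at most $4N$ LPs in total (Theorem \ref{th_pd}). It stays within a constant factor of the count in \cite{Csirmaz}, while the LPs can be solved in polynomially many parallel batches.

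Section 2 contains the inequality on which the analysis rests. Section 3 recalls the problem and its duality theory. The iteration bounds are proved in Section 4, the randomized variant is treated in Section 5, and Section 6 gives worst-case examples.

\section{Preliminaries}

We write $\vertx A$ for the set of vertices and $A_\infty$ for the recession cone of a polyhedron $A$. The unit vectors are denoted by $e^i$, and $g_+:=\max\{g,0\}$. All constants hidden in $O(\cdot)$ are absolute. Throughout, $q\ge2$ and
\[ \omega_k:=\exp\bigl(-k/(9q)\bigr). \]

In this section, $K$ is a non-empty compact convex set of dimension at most $q$, and $\mu$ is the uniform probability measure on $K$, taken in its affine hull. A homothety with center in $K$ and ratio $s\in(0,1]$ maps $K$ into itself and multiplies measures by $s^{\dim K}\ge s^q$. We set
\[ r:=2q,\qquad p:=2q+1,\qquad \theta:=(2/3)^{1/p}, \]
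and denote the norm of $L^p(\mu)$ by $\|\cdot\|$. For affine functions $g,f$ on $K$ we write $g\prec f$ if either $f\le0$ on $K$, or $g(a)\le0$ for some maximizer $a$ of $f$ on $K$.

This relation forces a loss in H\"older's inequality. The comparison of moments in the proof is a classical single-crossing argument, compare \cite{MOP}.

\begin{proposition}\label{prop_holder}
If $g\prec f$, then $\int g_+^r f_+\,d\mu\le\theta\,\|g_+\|^r\,\|f_+\|$.
\end{proposition}
\begin{proof}
We may assume that the integral is positive. Then $f$ has a maximizer $a$ with $f(a)>0\ge g(a)$. Consider the probability measure $d\nu=f_+^p\,d\mu/\|f_+\|^p$ and the function $\rho=g_+/f$ on $\{f>0\}$. The moments $m_j=\int\rho^j\,d\nu$ satisfy
\begin{equation}\label{eq_mom}
 m_r=\frac{\int g_+^rf_+\,d\mu}{\|f_+\|^p}>0,\qquad m_p\le\frac{\|g_+\|^p}{\|f_+\|^p}.
\end{equation}
Let $f(x)>0$, $s\in(0,1]$ and $x_s=a+s(x-a)$. Then $f(x_s)\ge f(x)$ and $g_+(x_s)\le s\,g_+(x)$. So the homothety $x\mapsto x_s$ maps $\{\rho\le\tau\}$ into $\{\rho\le s\tau\}$ and does not decrease the density of $\nu$. The distribution function $F(\tau)=\nu(\rho\le\tau)$ therefore satisfies $F(s\tau)\ge s^qF(\tau)$. In other words, $F(\tau)/\tau^q$ is non-increasing.

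Put $\gamma=(3m_r)^{1/r}$ and $G(\tau)=\min\{1,(\tau/\gamma)^q\}$. The $j$-th moment of the distribution $G$ is $\gamma^jq/(q+j)$, which equals $m_r$ for $j=r$. The quotient $F/G$ is non-increasing on $(0,\gamma]$, and $F\le G$ on $[\gamma,\infty)$. Hence there is $\tau_0\in[0,\gamma]$ with $(\tau-\tau_0)(G(\tau)-F(\tau))\ge0$ for all $\tau>0$. It follows that
\[
 m_p-\frac{q\gamma^p}{3q+1}=p\int_0^\infty\tau^{r}(G-F)\,d\tau\ge p\,\tau_0\int_0^\infty\tau^{r-1}(G-F)\,d\tau=0 .
\]
Consequently,
\[
 m_r^p=\frac{\gamma^{rp}}{3^p}\le\frac13\Bigl(1+\frac1{3q}\Bigr)^{2q}m_p^r\le\frac{\exp(2/3)}3\,m_p^r\le\frac23\,m_p^r .
\]
Taking $p$-th roots and inserting \eqref{eq_mom} completes the proof.
\end{proof}

\begin{proposition}\label{prop_decay}
Let $R>0$ and let $\mathcal G_0,\dots,\mathcal G_k$ be families of affine functions on $K$ such that
\begin{itemize}
\item[(a)] $g\le R$ for all $g\in\mathcal G_0$;
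\item[(b)] for $j<k$, every $g\in\mathcal G_{j+1}$ is bounded above by a convex combination $\sum_i\lambda_if_i$ of functions $f_i\in\mathcal G_j$ with $g\prec f_i$ for all $i$.
\end{itemize}
Then, for every $g\in\mathcal G_k$, the number $\varepsilon=\max_Kg$ satisfies
\[ \varepsilon\le2\,\omega_k\max\Bigl\{R,\ \varepsilon-\int g\,d\mu\Bigr\}. \]
\end{proposition}
\begin{proof}
In the situation of (b), Proposition \ref{prop_holder} yields
\[
 \|g_+\|^p=\int g_+^r\,g\,d\mu\le\sum_i\lambda_i\int g_+^r(f_i)_+\,d\mu\le\theta\,\|g_+\|^r\sum_i\lambda_i\|(f_i)_+\| .
\]
By induction, every $g\in\mathcal G_k$ satisfies $g\le R$ and $\|g_+\|\le\theta^kR$.

Assume $\varepsilon>0$, let $M$ be the maximum in the assertion, and put $s=\varepsilon/(2M)\le1/2$. As in the analysis of the center of gravity method, we shrink $K$ with ratio $s$ towards a maximizer of $g$. Together with Jensen's inequality this gives
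\[
 (2/3)^kR^p\ge\|g_+\|^p\ge s^q\int\bigl((1-s)\varepsilon+sg\bigr)_+^p\,d\mu\ge s^q(\varepsilon-sM)^p=s^{3q+1}M^p .
\]
Since $M\ge R$, we get $s\le(2/3)^{k/(3q+1)}$. Finally, $\ln(3/2)>2/5$ and $3q+1\le7q/2$ imply $s\le\omega_k$.
\end{proof}

\section{Linear vector optimization}

This section fixes the setting, which is that of \cite{HLR}, and provides two facts needed for exact termination.

\subsection{The problem and its dual}

Let $C\subseteq\R^q$ be a solid pointed polyhedral cone, generated by the columns of a matrix $Y$. Fix an interior point $c$ of $C$ with $c_q=1$. For matrices $B,P$ and a vector $b$, we consider the problem
\begin{equation}\tag{P}\label{P}
 \text{minimize } Px \text{ with respect to } \le_C \text{ over } S=\{x\mid Bx\ge b\}.
\end{equation}
Its \emph{upper image} is $\P=P[S]+C$. As in \cite[Theorems 4.5 and 4.9]{HLR}, we assume that $S\neq\emptyset$, that $\P_\infty$ is pointed, and that primal and dual solutions of the homogeneous problem ($b=0$) are given. They provide generators of $\P_\infty$ and a finite set $W_0$ whose convex hull is the $(q-1)$-dimensional polytope
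\[ W=\{w\in\R^q\mid c^Tw=1,\ w^Ty\ge0\text{ for all }y\in\P_\infty\}. \]

For $w\in W$, the weighted sum problem P$_1(w)$ is $\min\{w^TPx\mid x\in S\}$. Its optimal value is denoted by $h(w)$. The \emph{lower image} of the dual problem and the coupling function are
\[
 \D^*=\{(w,\beta)\in W\times\R\mid\beta\le h(w)\},\qquad\varphi\bigl(y,(w,\beta)\bigr)=w^Ty-\beta .
\]
In \cite{HLR} the redundant coordinate $w_q$ is omitted. We set
\[ V=\vertx\P,\qquad V^*=\vertx\D^*,\qquad N=|V|+|V^*|. \]
The graph of $h$ lies in $\conv V^*$, and $(w,h(w))\in V^*$ for $w\in\vertx W$. We have $\varphi\ge0$ on $\P\times\D^*$. By geometric duality (\cite{HL}, \cite[Theorem 3.8]{HLR}), the facets of $\P$ are the sets $\{y\in\P\mid\varphi(y,y^*)=0\}$ with $y^*\in V^*$, and the bounded facets of $\D^*$ are the sets $\{y^*\in\D^*\mid\varphi(y,y^*)=0\}$ with $y\in V$.

For $t\in\R^q$, the problem P$_2(t)$ is $\min\{z\mid x\in S,\ Px\le_Ct+zc\}$. Its dual D$_2(t)$ maximizes $b^Tu-w^Tt$ over
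\[ T=\{(u,w)\mid u\ge0,\ B^Tu=P^Tw,\ c^Tw=1,\ Y^Tw\ge0\}. \]
Both have optimal solutions \cite[Proposition 4.2]{HLR}, and solving the pair counts as one LP. By LP duality, an optimal $(u,w)$ satisfies $w\in W$ and $b^Tu=h(w)$, and the optimal value is
\[ z(t)=\max_{w\in W}\bigl(h(w)-w^Tt\bigr)=\max_{y^*\in V^*}\bigl(-\varphi(t,y^*)\bigr). \]
Thus $t\in\P$ if and only if $z(t)\le0$.

The \emph{error} of a non-empty finite set $X\subseteq P[S]$ is
\begin{equation}\label{eq_err}
 \err X=\min\{\varepsilon\mid\P+\varepsilon c\subseteq\conv X+\P_\infty\}=\max_{w\in W}\Bigl(\min_{y\in X}w^Ty-h(w)\Bigr),
\end{equation}
where the second equality follows by separation. The inequality $\err X\le\varepsilon$ means that preimages of $X$, together with the given directions, form a finite $\varepsilon$-infimizer in the sense of \cite[Remark 4.10]{HLR}.

\subsection{Slacks and rational data}

Fix a finite set $D$ with $\cone D=\P_\infty$, and put $U=V\cup(V+D)$.

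\begin{proposition}\label{prop_witness}
Let $\hat X$ and $\hat X^*$ be finite sets with $U\subseteq\hat X\subseteq\P$ and $V^*\subseteq\hat X^*\subseteq\D^*$. Suppose that all non-zero values of $\varphi$ on $\hat X\times\hat X^*$ are at least $\delta>0$.
\begin{itemize}
\item[(i)] For $v^*\in V^*$ there is $\bar y\in\conv U$ with $\varphi(\bar y,v^*)=0$ and $\varphi(\bar y,\cdot)\ge\delta/q$ on $\hat X^*\setminus\{v^*\}$.
\item[(ii)] For $v\in V$ there is $\bar y^*\in\conv V^*$ with $\varphi(v,\bar y^*)=0$ and $\varphi(\cdot,\bar y^*)\ge\delta/q$ on $\hat X\setminus\{v\}$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The facet belonging to $v^*$ is generated by elements of $V$ and $D$, so it contains $q$ affinely independent points of $U$. Let $\bar y$ be their mean. These points determine a hyperplane, and weights are normalized by $c^Tw=1$. Hence, for $y^*\in\hat X^*\setminus\{v^*\}$, the function $\varphi(\cdot,y^*)$ does not vanish at all of them. It is at least $\delta$ at one point and non-negative at the others.

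(ii) The bounded facet belonging to $v$ has $q$ affinely independent vertices $(w^i,(w^i)^Tv)$. Let $\bar y^*$ be their mean. The $w^i$ are affinely independent and satisfy $c^Tw^i=1$, so they form a basis of $\R^q$. For $y\neq v$, some $(w^i)^T(y-v)$ is therefore non-zero, and we conclude as before.
\end{proof}

A point of $S$ or $T$ is called \emph{basic} if it lies in a minimal face. Let $\mathcal B$ be the set of all $Px$ with $x\in S$ basic, and let $\mathcal B^*$ be the set of all $(w,b^Tu)$ with $(u,w)\in T$ basic. Note that $S$ and $T$ do not depend on the parameters of P$_1(w)$ and D$_2(t)$.

\begin{proposition}\label{prop_size}
Let $B,b,P,Y,c$ be rational with total encoding length $L$. Then $V\subseteq\mathcal B$, $V^*\subseteq\mathcal B^*$ and $|\mathcal B|,|\mathcal B^*|\le2^L$. For a suitable choice of $D$, the points of $U$, $\mathcal B$ and $\mathcal B^*$ have entries of absolute value at most $2^{O(L)}$, and all non-zero values of $\varphi$ on $(U\cup\mathcal B)\times\mathcal B^*$ lie between $2^{-O(L)}$ and $2^{O(L)}$.
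\end{proposition}
\begin{proof}
Since $\P$ contains no line, $P$ is constant on each minimal face of $S$. The minimal faces of $T$ are points. Each of the two systems has at most $L$ inequalities, which gives the cardinality bounds.

A vertex of $\P$ is the unique minimizer over $\P$ of some $w\in W$, and P$_1(w)$ has a basic optimal solution. A vertex of $\D^*$ is the only zero of $\varphi(t,\cdot)$ on $\D^*$ if $t$ lies in the relative interior of the corresponding facet, and D$_2(t)$ has a basic optimal solution. This proves the inclusions.

Call a vector short if it is an integer vector divided by a positive integer, all these integers being at most $2^{O(L)}$ in absolute value. By Cramer's rule (see \cite[Section 10.2]{Schrijver}), every minimal face of $S$ or $T$ contains a short point, and the cone $S_\infty=\{x\mid Bx\ge0\}$ has short generators. Let $D$ consist of the images of these generators under $P$ and the columns of $Y$. The product of all denominators in the data is at most $2^L$, so all points of $U$, $\mathcal B$ and $\mathcal B^*$ are short. The values of $\varphi$ in question are then non-negative short numbers.
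\end{proof}

\section{Iteration bounds for Benson's algorithm and its dual variant}

We restate the `no break' variants of the algorithms in \cite{HLR}. The storage of preimages and the final removal of redundant points are omitted, as they do not affect the iterations. Unless stated otherwise, the LP solver may return any optimal solution.

\subsubsection*{Algorithm 1.}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\>$X^*_0\leftarrow\{(w,h(w))\mid w\in W_0\}$;\\
\>{\bf for} $k=0,1,\dots$ {\bf do}\\
\>\>compute the vertices of $\T^k=\{y\in\R^q\mid\varphi(y,y^*)\ge0\text{ for all }y^*\in X^*_k\}$;\\
\>\>{\bf for} each vertex $t$ {\bf do} $(x_t,z_t,u_t,w_t)\leftarrow$ solve(P$_2(t)$/D$_2(t)$);\\
\>\>$X_k\leftarrow\{Px_t\mid t\in\vertx\T^k\}$;\\
\>\>$X^*_{k+1}\leftarrow X^*_k\cup\{(w_t,b^Tu_t)\mid z_t>0\}$;\\
\>\>{\bf stop} if no $z_t$ is positive.
\end{tabbing}

\subsubsection*{Algorithm 2.}
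\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\>$X_0\leftarrow\{Px\}$, where $x$ solves P$_1(\bar w)$ for the mean $\bar w$ of $W_0$;\\
\>{\bf for} $k=0,1,\dots$ {\bf do}\\
\>\>compute the vertices of $\T^{*k}=\{y^*\in W\times\R\mid\varphi(y,y^*)\ge0\text{ for all }y\in X_k\}$;\\
\>\>{\bf for} each vertex $(w,\beta)$ {\bf do} $x_w\leftarrow$ solve(P$_1(w)$);\\
\>\>$X_{k+1}\leftarrow X_k\cup\{Px_w\mid(w,\beta)\in\vertx\T^{*k},\ \beta>h(w)\}$;\\
\>\>{\bf stop} if no vertex has $\beta>h(w)$.
\end{tabbing}

Both algorithms are finite and yield solutions of \eqref{P} and of its dual \cite[Theorems 4.5 and 4.9]{HLR}. They stop exactly when $\T^k=\P$ and $\T^{*k}=\D^*$, respectively.

Let $V'=V$ for Algorithm 1, and $V'=V\cup\bigcup_kX_k$ for Algorithm 2. We choose $R>0$ such that
\begin{equation}\label{eq_R}
 \varphi\le R\quad\text{on }V'\times V^*,\text{ and hence on }\conv V'\times\conv V^*.
\end{equation}
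For example, if $C=\R^q_+$ and $c=(1,\dots,1)^T$, it suffices that each coordinate varies by at most $R$ on $V'$. In particular, any common bound on the ranges of the objectives over $S$ will do.

\begin{theorem}\label{th_rate}
Let $R$ satisfy \eqref{eq_R}, and let $k$ be an iteration that is executed.
\begin{itemize}
\item[(i)] In Algorithm 1 we have $\err X_k\le6R\,\omega_k$. Moreover, if $o^*$ is the centroid of $\conv V^*$, then
\begin{equation}\label{eq_local}
 z(y)\le2\bigl(2R+\varphi(y,o^*)\bigr)\,\omega_k\qquad\text{for all }y\in\T^k .
\end{equation}
\item[(ii)] In Algorithm 2 we have $\err X_k\le2R\,\omega_k$. Equivalently, $\beta-h(w)\le2R\,\omega_k$ for all $(w,\beta)\in\T^{*k}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We apply Proposition \ref{prop_decay} with $K=\conv V^*$, $g_y=-\varphi(y,\cdot)$ and $\mathcal G_j=\{g_y\mid y\in\T^j\}$. Note that $\max_Kg_y=z(y)$.

To verify (a), let $y\in\T^0$ and $v\in V$. Write $w\in W$ as a convex combination $\sum_i\lambda_iw^i$ of vertices of $W$. These belong to $W_0$, so $(w^i)^Ty\ge h(w^i)$ and
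\[
 h(w)-w^Ty\le w^T(v-y)\le\sum_i\lambda_i\,\varphi\bigl(v,(w^i,h(w^i))\bigr)\le R .
\]

To verify (b), let $y\in\T^{j+1}\subseteq\T^j$. The recession cone of $\T^j$ is the pointed cone $\P_\infty$. Hence $y\in\sum_i\lambda_it^i+\P_\infty$ for a convex combination of vertices $t^i$ of $\T^j$, and $g_y\le\sum_i\lambda_ig_{t^i}$ on $K$. If $z(t^i)\le0$, then $g_{t^i}\le0$. Otherwise the cut computed for $t^i$ is a maximizer of $g_{t^i}$ on $K$. It belongs to $X^*_{j+1}$, so $g_y$ is non-positive there. In both cases $g_y\prec g_{t^i}$.

For $y\in\T^k$ we have $0\le z(y)-\int g_y\,d\mu=z(y)+\varphi(y,o^*)\le R+\varphi(y,o^*)$. Thus Proposition \ref{prop_decay} gives \eqref{eq_local}.

Now let $v\in V$, and write $v\in\sum_i\lambda_it^i+\P_\infty$ with vertices $t^i$ of $\T^k$. The right-hand side of \eqref{eq_local} is affine in $y$ and non-decreasing along $\P_\infty$. Therefore
\[ \sum_i\lambda_iz(t^i)\le2\bigl(2R+\varphi(v,o^*)\bigr)\,\omega_k\le6R\,\omega_k. \]
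Since $t^i+z(t^i)c\in Px_{t^i}+C$, it follows that $v+6R\,\omega_kc\in\conv X_k+\P_\infty$. As $\P=\conv V+\P_\infty$, this proves the bound on $\err X_k$.

(ii) We take $K=\conv V'$, $g_{y^*}=-\varphi(\cdot,y^*)$ and $\mathcal G_j=\{g_{y^*}\mid y^*\in\T^{*j}\}$. Let $y^*=(w,\beta)\in W\times\R$. Since $V\subseteq K\subseteq\P$, we have $\max_Kg_{y^*}=\beta-h(w)$. By \eqref{eq_R},
\begin{equation}\label{eq_osc}
 \max_Kg_{y^*}-g_{y^*}(y)=\varphi\bigl(y,(w,h(w))\bigr)\le R\qquad\text{for all }y\in K.
\end{equation}
Inserting the point of $X_0$ yields (a).

A point $y^*\in\T^{*(j+1)}$ arises from a convex combination of vertices of $\T^{*j}$ by lowering the last coordinate. So $g_{y^*}$ is bounded above by the corresponding combination of functions $g_{t^*}$, $t^*\in\vertx\T^{*j}$. For each such vertex, either $g_{t^*}\le0$, or a maximizer of $g_{t^*}$ on $K$ was put into $X_{j+1}$, and $g_{y^*}$ is non-positive there. This is (b).

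The claim follows from Proposition \ref{prop_decay}, \eqref{eq_osc} and \eqref{eq_err}.
\end{proof}

\begin{remark}
Suppose that cuts are added only if the violation exceeds a tolerance $\varepsilon_0>0$, as in \cite[Remark 4.10]{HLR}. The same proof, applied to the functions $g-\varepsilon_0$, gives all bounds of Theorem \ref{th_rate} with $\varepsilon_0$ added on the right-hand side.
\end{remark}

We now turn to exact termination.

\begin{theorem}\label{th_exact}
Let $\hat X$, $\hat X^*$ and $\delta$ be as in Proposition \ref{prop_witness}, and let $\varphi\le R$ on $\hat X\times\hat X^*$. For Algorithm 1 assume $X^*_k\subseteq\hat X^*$ for all $k$, and for Algorithm 2 assume $X_k\subseteq\hat X$ for all $k$. Then the number of iterations is at most
\[ 9q\ln(6qR/\delta)+2 . \]
In particular, let the data be rational with encoding length $L$, let $W_0=\vertx W$, and let the solver return basic solutions of ${\rm D}_2(t)$ and ${\rm P}_1(w)$. Then Algorithms 1 and 2 compute exact solutions in $O(qL)$ iterations.
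\end{theorem}
\begin{proof}
The number $R$ satisfies \eqref{eq_R}. Suppose that iteration $k$ is not the last one.

In Algorithm 1, there is then some $v^*\in V^*\setminus X^*_k$. Take $\bar y$ from Proposition \ref{prop_witness}(i) and put $y=\bar y-(\delta/q)c$. Then $y\in\T^k$, $z(y)\ge\delta/q$ and $\varphi(y,o^*)\le R$. So \eqref{eq_local} yields $\delta/q\le6R\,\omega_k$.

In Algorithm 2, there is some $v\in V\setminus X_k$. Take $\bar y^*=(w,\beta)$ from Proposition \ref{prop_witness}(ii). Then $(w,\beta+\delta/q)\in\T^{*k}$ and $\beta=w^Tv\ge h(w)$. So $\delta/q\le2R\,\omega_k$.

In both cases $k\le9q\ln(6qR/\delta)$, which proves the first claim. For the second one, choose $\hat X=U\cup\mathcal B$ and $\hat X^*=\mathcal B^*$, and apply Proposition \ref{prop_size}.
\end{proof}

The condition $W_0=\vertx W$ only asks that redundant initial weights be discarded. For comparison, the `break' variants add one cut per iteration, so they need at least $|V^*|-|W_0|$ and $|V|$ iterations, respectively.

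\section{A primal-dual variant with few linear programs}

In Algorithms 1 and 2, many vertices may produce the same cut. We now bound the number of iterations and the number of LPs simultaneously. The idea is that a pair with $\varphi(y,y^*)<0$ violates weak duality. At least one of its members can therefore be cut off, and two LPs suffice to find such a cut.

Let $\delta\in(0,1]$ be a lower bound for the non-zero values of $\varphi$ on $U\times V^*$. Put $Q=[-M,M]^q$ and $Q^*=W\times[-M,M]$, where $M$ is so large that $U+[-1,1]\,c\subseteq Q$ and $|\beta|\le M-1$ for all $(w,\beta)\in V^*$. Let $\Lambda$ be the maximum of $|\varphi|$ on $Q\times Q^*$. The algorithm uses only $M$. For rational data, Proposition \ref{prop_size} provides an a priori choice with $M,\Lambda,1/\delta\le2^{O(L)}$.

For finite sets $X$ and $X^*$ we define
\[
 \Gamma(X,X^*)=\{(y,y^*)\in Q\times Q^*\mid\varphi(y,\cdot)\ge0\text{ on }X^*,\ \varphi(\cdot,y^*)\ge0\text{ on }X,\ \varphi(y,y^*)<0\}.
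\]
A bi-affine function attains its minimum over a product of polytopes at a pair of vertices. Hence two vertex enumerations decide whether this set is empty.

\begin{proposition}\label{prop_vol}
Let $X\subseteq V$ and $X^*\subseteq V^*$. If $X=V$ and $X^*=V^*$, then $\Gamma(X,X^*)$ is empty. Otherwise it occupies at least the fraction $\bigl(\delta/(32q\Lambda)\bigr)^{2q}$ of the volume of $Q\times Q^*$.
\end{proposition}
\begin{proof}
The first claim holds because $\varphi\ge0$ on $\P\times\D^*$. For the second one, put $\alpha=\delta/(4q)$ and use Proposition \ref{prop_witness} with $\hat X=U$ and $\hat X^*=V^*$. If some $v^*=(w,\beta)\in V^*$ is missing from $X^*$, consider the pair $(\bar y-2\alpha c,(w,\beta-\alpha))$. If some $v\in V$ is missing from $X$, write $\bar y^*=(w,\beta)$ and consider the pair $(v+\alpha c,(w,\beta+2\alpha))$. In either case we obtain $(y_0,y_0^*)\in Q\times Q^*$ with
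\[ \varphi(y_0,\cdot)\ge\alpha\text{ on }X^*,\qquad\varphi(\cdot,y_0^*)\ge\alpha\text{ on }X,\qquad\varphi(y_0,y_0^*)=-\alpha . \]
Shrink $Q\times Q^*$ towards this pair with ratio $s=\alpha/(8\Lambda)\le1/8$. On the image, the values required to be non-negative are at least $(1-s)\alpha-s\Lambda>0$, and $\varphi(y,y^*)\le-(1-s)^2\alpha+2s\Lambda<0$. So the image lies in $\Gamma(X,X^*)$. Its relative volume is $s^{2q}$.
\end{proof}

The next estimate is a leave-one-out argument of the kind used for the missing mass \cite{Good} and in randomized linear programming \cite{Clarkson}.

\begin{proposition}\label{prop_sample}
Draw $n\ge1$ independent values from a distribution on a finite set. Let $\Delta$ be the number of distinct values drawn, and let $m$ be the total probability of the values not drawn. Then $\E[m/\Delta]\le1/n$.
\end{proposition}
\begin{proof}
Draw one more value. Among all $n+1$ draws, let $\Delta'$ values be distinct, and let $s$ values occur exactly once. Given the first $n$ draws, the last value is new with probability $m$, and in that case $\Delta=\Delta'-1$. By symmetry,
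\[ \E\Bigl[\frac m\Delta\Bigr]=\frac1{n+1}\,\E\Bigl[\frac s{\Delta'-1}\Bigr], \]
where $0/0:=0$. If some value is repeated, then $s\le\Delta'-1$. Otherwise $s/(\Delta'-1)=(n+1)/n$.
\end{proof}

\subsubsection*{Algorithm 3.}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\>$X\leftarrow\emptyset$; $X^*\leftarrow\emptyset$; $n\leftarrow1$;\\
\>{\bf while} $\Gamma(X,X^*)\ne\emptyset$ {\bf do}\\
\>\>draw $n$ pairs independently and uniformly from $\Gamma(X,X^*)$;\\
\>\>{\bf for} each pair $(y,(w,\beta))$ {\bf do}\\
\>\>\>$(x,z,u,w')\leftarrow$ solve(P$_2(y)$/D$_2(y)$);\\
\>\>\>{\bf if} $z>0$ {\bf then} label the pair by $(w',b^Tu)$;\\
\>\>\>{\bf else} $x\leftarrow$ solve(P$_1(w)$) and label the pair by $Px$;\\
\>\>add the labels of the first kind to $X^*$ and those of the second kind to $X$;\\
\>\>$n\leftarrow2\cdot(\text{number of distinct labels in this iteration})$.
\end{tabbing}

One preimage $(u,w')$ or $x$ is stored for each label. A pass of the while loop, again called an iteration, consists of two batches of independent LPs.

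\begin{theorem}\label{th_pd}
With probability one, Algorithm 3 stops with $X=V$ and $X^*=V^*$ and solves at most $4N$ LPs. Put
\[ \kappa=\log_2(2N)+2q\log_2(32q\Lambda/\delta). \]
The probability that more than $k$ iterations are executed is at most $2^{\kappa-k}$, and the expected number of iterations is at most $\kappa+3$. For rational data and $M\le2^{O(L)}$ we have $\kappa=O(qL)$.
\end{theorem}
\begin{proof}
For $y$ outside finitely many hyperplanes, $-\varphi(y,\cdot)$ has a unique maximizer on $\D^*$, and it belongs to $V^*$. For almost all $w\in W$, the minimizer of $w$ over $\P$ is unique and belongs to $V$. So almost every pair has a label in $V^*$ or $V$ which does not depend on the solver.

Adding the label of a pair removes that pair from $\Gamma$. This is clear if $z>0$. If $z\le0$, then $y\in\P$, and hence $w^TPx=h(w)\le w^Ty<\beta$. In particular, no label belongs to the current sets $X$ and $X^*$.

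By induction and Proposition \ref{prop_vol}, almost surely $X\subseteq V$ and $X^*\subseteq V^*$ hold throughout, and $\Gamma$ has positive volume until both inclusions are equalities. Each iteration adds an element, so the algorithm stops with the claimed sets. The iterations before the last one add at most $N-1$ elements. Thus at most $1+2(N-1)$ pairs are drawn, and each needs at most two LPs.

Number the iterations from $0$. Let $\gamma_k$ be the relative volume of $\Gamma$ and $n_k\le2N$ the sample size at the start of iteration $k$. Put $\pi_k=\gamma_k/n_k$, and $\pi_k=0$ after termination. Condition on the past, and apply Proposition \ref{prop_sample} to the labels in iteration $k$. Only pairs whose label was not drawn can remain in $\Gamma$, so $\gamma_{k+1}\le m\gamma_k$. Since $n_{k+1}=2\Delta$, the conditional expectation of $\pi_{k+1}$ is at most $\pi_k/2$. It follows that $\E\pi_k\le2^{-k}$.

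If iteration $k$ is executed, then $\pi_k\ge2^{-\kappa}$ by Proposition \ref{prop_vol}. Markov's inequality gives the tail bound, and $\sum_{k\ge0}\min\{1,2^{\kappa-k}\}\le\kappa+3$. The last claim follows from Proposition \ref{prop_size}.
\end{proof}

\begin{remark}
Vertices of $\P$ are minimal and vertices of $\D^*$ are maximal. The stored preimages and the given directions therefore form solutions of \eqref{P} and its dual. Any method that assembles such solutions from one primal and one dual point per LP needs at least $N/2$ LPs, so the number of LPs in Theorem \ref{th_pd} is optimal up to a constant factor. The sampling uses only data in the image space and can be done by rejection. We do not bound its cost, nor that of the vertex enumerations.
\end{remark}

\section{Worst-case examples}

We show that the factor $q$ in the rate of Theorem \ref{th_rate} is necessary for both algorithms. Let $C=\R^q_+$, $c=(1,\dots,1)^T$ and $d=q-1$. In both examples $W$ is the unit simplex and $W_0=\{e^1,\dots,e^q\}$.

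Fix $k\ge0$ and $J\ge2k+2d+2$. For $j=1,\dots,J$, let $\sigma_j=2^{-j/d}$, and let $i(j)\in\{1,\dots,d\}$ be the residue of $j$ modulo $d$. On $\R^d\times\R$ we define
\[
 g_j(\xi,\eta)=2\sigma_j\xi_{i(j)}-\sigma_j^2-\eta,\qquad E_n=\{(\xi,\eta)\mid\eta\ge0,\ g_1\le0,\dots,g_n\le0\}.
\]
For $\eta=0$, the inequality $g_j\le0$ reads $\xi_{i(j)}\le\sigma_j/2$, and
\begin{equation}\label{eq_bottom}
 g_j(\xi,0)=\xi_{i(j)}^2-(\xi_{i(j)}-\sigma_j)^2 .
\end{equation}

\begin{proposition}\label{prop_cross}
Let $(\xi,\eta)\in E_n$ satisfy $g_j=g_{j'}=0$, where $j<j'\le n$ and $i(j)=i(j')$. Then $2\sigma_n^2\le\eta\le1$ and $(\xi,\eta)\in E_J$.
\end{proposition}
\begin{proof}
The numbers $\sigma_j$ and $\sigma_{j'}$ are the roots of $\sigma^2-2\xi_{i(j)}\sigma+\eta$. Hence $\eta=\sigma_j\sigma_{j'}\in[2\sigma_n^2,1]$. For $l>n$, choose $m\in\{n-d+1,\dots,n\}$ with $i(m)=i(l)$; this is possible because $n>d$. From $g_m\le0$ we obtain $g_l\le(\sigma_m-\sigma_l)(\sigma_l-\eta/\sigma_m)$. This is negative, since $\sigma_l\sigma_m<2\sigma_n^2\le\eta$.
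\end{proof}

\begin{example}
For Algorithm 1, we substitute $\eta=y_q$ and $\xi_i=(y_q-y_i)/(2\sigma_i)$. With $i=i(j)$,
\[ -g_j=\frac{\sigma_j}{\sigma_i}\,y_i+\Bigl(1-\frac{\sigma_j}{\sigma_i}\Bigr)y_q+\sigma_j^2 . \]
The coefficients are non-negative and sum to one. Let $P$ be the identity and $S=E_J$. Then $\P=E_J$ and $z=\max\{-\eta,g_1,\dots,g_J\}$. For $j\le d$, the inequality $g_j\le0$ reads $y_j\ge-\sigma_j^2$, and it is tight at $(\xi,\eta)=(\sigma_je^j,\sigma_j^2)\in E_J$. Since also $0\in E_J$, we have $\T^0=E_d$.

Let the current approximation be $E_n$ with $d\le n\le d+k$. At a vertex with $\eta>0$, at least $d+1$ of the $g_j$ vanish, so two of them have the same residue. By Proposition \ref{prop_cross}, this is a vertex of $\P$. It is minimal, so it equals the computed point $Px$, and $(Px)_q\ge2\sigma_n^2$.

The only vertex $t$ with $\eta=0$ is given by $\xi_{i(l)}=\sigma_l$ for $l=n+1,\dots,n+d$. By \eqref{eq_bottom}, $z(t)=\sigma_{n+1}^2$, and the maximum defining $z(t)$ is attained only by $g_{n+1}$. Thus $z=g_{n+1}$ near $t$, and every dual solution yields the cut $g_{n+1}\le0$. This inequality is tight at $t+z(t)c\ge Px$ and has a positive weight on $y_q$. Hence $(Px)_q=\sigma_{n+1}^2$.

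By induction, $\T^k=E_{d+k}$. Since $h(e^q)=0$, formula \eqref{eq_err} gives
\[ \err X_k\ge\sigma_{d+k+1}^2\ge\tfrac1{16}\cdot4^{-k/(q-1)} . \]
At a vertex of $\P$ we have $0\le\eta\le1$, and $\xi\ge0$ because each residue has a tight inequality. So $V\subseteq[-1,1]^q$, and $R=2$ satisfies \eqref{eq_R}.
\end{example}

\begin{example}
For Algorithm 2, let $S$ be the unit simplex in $\R^{J+1}$, and let $P$ have the columns
\[ y^0=0,\qquad y^j=(\sigma_j^2-2\sigma_j)\,c+2q\sigma_j\,e^{i(j)}\quad(j=1,\dots,J). \]
Their entries lie in $[-1,2q]$, so $R=2q+1$ satisfies \eqref{eq_R}. Substitute $\xi_i=1-qw_i$ and $\eta=-\beta$. Then $\varphi(y^0,\cdot)=\eta$ and $\varphi(y^j,\cdot)=-g_j$, and $W$ is described by $\xi_i\le1$ and $\sum_i\xi_i\ge-1$. The mean weight corresponds to $\xi=0$, which gives $X_0=\{y^0\}$. Suppose that the current set of points is $\{y^0,\dots,y^n\}$ with $n\le2k$. The approximation is then $E_n$, restricted to $W$.

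Consider a vertex with $\eta>0$. Some coordinate $i$ has two tight inequalities among $\xi_i\le1$ and $g_j\le0$, $i(j)=i$. This follows by counting if $\sum_i\xi_i>-1$. If $\sum_i\xi_i=-1$, some coordinate is negative and has no tight inequality of this kind, so at least $d$ of them are shared by $d-1$ coordinates. If the two inequalities are of the form $g_j\le0$, Proposition \ref{prop_cross} applies. Otherwise $\eta=2\sigma_j-\sigma_j^2$ for some $j\le n$, and $g_l\le2\sigma_l-\sigma_l^2-\eta<0$ for all $l>n$. In both cases the vertex lies in $\D^*$, and no point is added.

The face $\eta=0$ is the simplex given by $\sum_i\xi_i\ge-1$ and $\xi_{i(l)}\le\alpha_l$ for $l=n+1,\dots,n+d$. Here $\alpha_l=1$ if $l\le d$, and $\alpha_l=\sigma_l$ otherwise. At the corner where all upper bounds are tight, \eqref{eq_bottom} shows that $g_l$ is strictly the largest function of its residue. Its value is $2\sigma_l-\sigma_l^2$ if $l\le d$, and $\sigma_l^2$ otherwise. These values decrease strictly in $l$, so the corner yields $y^{n+1}$. Each other vertex of the face arises from the corner by making one coordinate negative. It yields $y^{n+1}$, $y^{n+2}$ or no new point.

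By induction, $X_k=\{y^0,\dots,y^n\}$ with $n\le2k$. Evaluating \eqref{eq_err} at the corner gives
\[ \err X_k\ge\sigma_{2k+1}^2\ge\tfrac14\cdot16^{-k/(q-1)} . \]
\end{example}

For $\varepsilon\le1/(256q)$, these two families require $\Omega(q\log(R/\varepsilon))$ iterations to reach the error $\varepsilon$. The bound of Theorem \ref{th_rate} is thus sharp up to an absolute constant factor. We do not know whether the bound $O(qL)$ in Theorem \ref{th_exact} is sharp as well.

\end{document}
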